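\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\pr}{pr}
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\lin}{{\textsc{l}}}
\newcommand{\ros}{{\textsc{r}}}
\newcommand{\bl}{{\textsc{b}}}
\newcommand{\frt}{\textsc{frt}}
\newcommand{\ols}{\textsc{ols}}
\newcommand{\tse}{\widetilde{\mathrm{se}}}

\begin{document}

\title{\bf The exact price of blind covariate adjustment in completely randomized experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
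\maketitle

\begin{abstract}
One way to use covariates in Fisher's randomization test is to compute pseudo outcomes once, without the treatment labels, and then compare their means across the arms. With least squares residuals and unequal arms, this blind strategy can be less efficient than Lin's interacted regression. We determine how much of the gap any other blind algorithm can close. Consider complete randomization with a fraction $p<1/2$ of the units in the smaller arm, a fixed number $J$ of covariates, and bounded fourth moments. Measure risk by the scaled mean squared error plus the variance of the individual effects, which is the scale of the squared robust standard error. The smallest worst-case asymptotic risk of a blind estimator, relative to Lin's, is exactly $1+(1-2p)^2/\{p(1-2p^2)\}$. The lower bound covers every estimator that is affine in the assignment given the outcomes and covariates. It is attained by an adjustment that moves away from a trimmed mean, and the associated randomization test is exact under the strong null hypothesis and asymptotically valid under the weak one. We also find the largest gain under vanishing effects that a blind estimator can guarantee if it must never be worse than the difference in means. With $1{:}2$ allocation, this gain is zero unless the covariates explain more than a third of the outcome variance. Finally, refitting Lin's regression on $K\le J$ blindly chosen scores removes exactly a fraction $K/J$ of the minimax excess risk. All results are design-based.
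\end{abstract}

\section{Covariate adjustment without the treatment labels}

The randomization test (\frt) of Fisher (1935) holds the observed outcomes fixed and redraws the assignment. Anything computed from the outcomes and covariates alone can therefore be held fixed too. This gives a convenient form of covariate adjustment: fit a model without the treatment labels, and run a covariate-free test on the residuals. The model is fitted once, and the analyst may choose it after inspecting the blinded data without losing exactness. Gail et al.\ (1988), Raz (1990), Tukey (1993), and Rosenbaum (2002) developed this approach with models ranging from linear to nonparametric.

Zhao and Ding (2021) called it the pseudo-outcome strategy and compared it with the model-output strategy, which refits a regression containing the treatment for every permutation. They showed that ordinary least squares (\ols) residuals give an estimator asymptotically equivalent to the analysis of covariance. With unequal arms, it can thus be worse than no adjustment (Freedman, 2008). They recommended the studentized interacted regression of Lin (2013) instead.

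Their comparison concerns one choice of pseudo outcomes, whereas the appeal of the strategy lies in the freedom to make any choice. There is also reason to hope for a better one. Given the covariates, the blinded outcomes are a mixture of two components with known, unequal weights, so their shape carries information about the separate arms. Recent work pursues related ways to avoid refitting. Zheng and Zhang (2026) recovered the magnitudes of conditional effects from residual covariances to test the strong null hypothesis. Wang and Chan (2026) froze machine predictions and recalibrated them linearly in each permutation, which is exact when the predictions do not depend on the assignment. These papers analyze particular procedures. The semiparametric theory of Tsiatis et al.\ (2008) does give a bound over all regular estimators, but it lets them use the labels freely. We know of no earlier bound for the average treatment effect that reflects the cost of hiding the labels.

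We derive such a bound and show that it is sharp. For finitely supported limiting distributions, every blind estimator is asymptotically dominated, in a local worst-case sense, by one that subtracts a fixed function of the covariates determined by the pooled distribution. This reduces the search over all algorithms to a problem about mixtures, which we solve exactly. The optimal adjustment improves on \ols\ in the worst case for every unequal allocation, but it never removes as much as $15\%$ of the worst-case excess risk. Most of the gap found by Zhao and Ding (2021) is thus due to the strategy itself. We then give exact answers to two further questions: how much a blind adjustment can gain if it must do no harm, and how much recalibration can recover. Throughout, we assume complete randomization, a fixed number of covariates, and bounded fourth moments.

For a vector $u=(u_1,\ldots,u_N)^\T$, let $D(u)$ be its mean over the treated units minus its mean over the control units. We identify a function $f$ of the covariates with the vector of its values on the units. Let $u_+=\max(u,0)$ for real $u$, and let $C$ denote a constant that does not depend on $N$. The supplementary material contains all proofs.

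\section{Basic setup}

\subsection{Potential outcomes and fixed adjustments}

Unit $i=1,\ldots,N$ has covariates $x_i\in\mathbb R^J$, where $J\ge1$, and potential outcomes $Y_i(0)$ and $Y_i(1)$. These quantities are fixed. The individual effects are $\tau_i=Y_i(1)-Y_i(0)$, and their average is $\tau$. Fix $p\in(0,1/2)$ and let $q=1-p$. The assignment $Z\in\{0,1\}^N$ is uniform over the vectors with $N_1=\lfloor pN\rfloor$ ones and $N_0=N-N_1$ zeros. Calling the smaller arm the treatment is only a convention. We observe $Y_i=Y_i(Z_i)$, and collect the outcomes and covariates in $Y$ and $X$. The strong null hypothesis states that $\tau_i=0$ for all $i$, and the weak null hypothesis states that $\tau=0$.

We study sequences of populations with $N\to\infty$, and use $\var$ and $\cov$ for limiting finite-population moments. Let $S_\tau^2=\var\{Y(1)-Y(0)\}$. For a fixed function $f$, define
\begin{align}
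v(f)&=\frac{\var\{qY(1)+pY(0)-f(x)\}}{pq},\label{eq:v}\\
V(f)&=\frac{\var\{Y(1)-f(x)\}}{p}+\frac{\var\{Y(0)-f(x)\}}{q}=v(f)+S_\tau^2.\label{eq:V}
\end{align}
The first is the asymptotic variance of $\sqrt N D(Y-f)$. The second is the probability limit of $N\tse^2(Y-f)$, where
\[
\tse^2(e)=\sum_{z=0,1}N_z^{-2}\sum_{i:Z_i=z}\{e_i-\bar e(z)\}^2
\]
is the squared robust standard error and $\bar e(z)$ is the mean of $e$ in arm $z$. When the units are sampled independently from a super population, $V(f)$ is also the asymptotic variance for estimating the average effect in that population (Negi and Wooldridge, 2021).

Write $v(\beta)$ and $V(\beta)$ when $f(x)=x^\T\beta$, and let $\|\beta\|^2=\var(x^\T\beta)$. Let $\gamma_z$ be the limiting \ols\ slope of $Y(z)$ on $x$, and put
\[
\gamma_\lin=q\gamma_1+p\gamma_0,\qquad \gamma_\ros=p\gamma_1+q\gamma_0 .
\]
Lin's estimator has asymptotic variance $v_\lin=v(\gamma_\lin)$. With $V_\lin=v_\lin+S_\tau^2$, we have
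\begin{equation}\label{eq:pyth}
v(\beta)-v_\lin=V(\beta)-V_\lin=\|\beta-\gamma_\lin\|^2/(pq).
\end{equation}

\begin{condition}\label{cond}
As $N\to\infty$, (i) the means and covariances of $\{x_i,Y_i(0),Y_i(1)\}_{i=1}^N$ converge, and the limiting covariance matrix of $x$ is positive definite; (ii) $N^{-1}\sum_i\{|x_i|^4+Y_i(0)^4+Y_i(1)^4\}$ is bounded; and (iii) $V_\lin>0$.
\end{condition}

\subsection{Blind estimators and their price}

\begin{definition}\label{def:blind}
A sequence of estimators is \emph{blind} if $\hat\tau=e_0+D(e)$, where $e_0\in\mathbb R$ and $e\in\mathbb R^N$ are functions of $(Y,X)$ and of a random seed independent of $Z$.
\end{definition}

Equivalently, $\hat\tau$ is affine in $Z$ once $(Y,X)$ and the seed are held fixed. The pseudo outcome $e_i$ may depend on the data of all units, and the algorithm may use the value of $p$. We do not require it to be smooth, symmetric in the units, or convergent. The definition covers residuals from any learning algorithm, nonlinear transformations of the outcomes, and methods that first guess the labels by fitting a mixture.

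Along a sequence of populations, let $r(\hat\tau)=\limsup_N N\,E(\hat\tau-\tau)^2$. Define the \emph{price} of $\hat\tau$ as
\[
\Lambda(\hat\tau)=\sup\frac{r(\hat\tau)+S_\tau^2}{v_\lin+S_\tau^2},
\]
where the supremum is over all sequences that satisfy Condition \ref{cond}. Adding $S_\tau^2$ puts the comparison on the scale of \eqref{eq:V}. Corollary \ref{cor:lower}(b) below shows that every blind estimator has infinite price without this term.

The baseline is $\hat\tau_\ros=D(Y-X\hat\gamma_\ros)$, where $\hat\gamma_\ros$ is the slope from the \ols\ fit of $Y_i$ on $(1,x_i)$. This slope converges to $\gamma_\ros$, which weights the two arms in the opposite way to $\gamma_\lin$. The two limits would coincide with equal arms, which is why we take $p<1/2$. Let
\[
a=\frac{(q-p)^2}{pq},\qquad \kappa=\frac{(q-p)^2}{1-2p^2},\qquad \rho=1+\frac{\kappa}{p}.
\]

\begin{proposition}\label{prop:ols}
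$\Lambda(\hat\tau_\ros)=1+a$.
\end{proposition}

Proposition \ref{prop:ols} follows easily from the variance formulas of Lin (2013) and Zhao and Ding (2021). We next show that the smallest possible price is $\rho$.

\section{Asymptotic theory for blind adjustment}

\subsection{A lower bound for all blind estimators}

Let $Q$ be a distribution of $\{x,Y(0),Y(1)\}$. Its \emph{pooled distribution} is the mixture of the distributions of $\{x,Y(1)\}$ and $\{x,Y(0)\}$ with weights $p$ and $q$. Let $v_Q(f)$ be \eqref{eq:v} computed under $Q$. Let $r(\hat\tau,Q)$ be the supremum of $r(\hat\tau)$ over the uniformly bounded sequences of populations whose empirical distributions converge to $Q$.

\begin{theorem}\label{thm:reduction}
Let $\hat\tau$ be blind, and let $P$ be a finitely supported distribution of $(x,Y)$. There exists a function $f$ of the covariates such that
\[
r(\hat\tau,Q)\ge v_Q(f)\qquad\text{for every $Q$ with pooled distribution $P$.}
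\]
\end{theorem}

The same $f$ serves for all these $Q$, and $D(Y-f)$ attains all the bounds simultaneously. Theorem \ref{thm:reduction} is more than a statement about identification. The estimator does use the labels in its last step, and that step can distinguish the candidates for $Q$. Moreover, the fluctuations of the blinded data are correlated with the error of the difference in means. The proof removes this correlation by adding $o(N)$ units with random potential outcomes, whose contribution to the blinded data swamps those fluctuations. This is a finite-population counterpart of the diffuse priors in local asymptotic minimax theory (H\'ajek, 1972). Chen et al.\ (2026) also used indistinguishable priors over finite populations, for the different purpose of bounding the power of tests of monotonicity.

Two examples give concrete consequences. In both, $x=(x^{(1)},\ldots,x^{(J)})^\T$ is uniform on $\{-1,1\}^J$, and $s\in\{-1,1\}$ is an unknown sign.

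\begin{example}\label{ex:three}
Let $B$ be Bernoulli$(p/q)$ and independent of $x$. For $k\in\{1,\ldots,J\}$, define $Q_{k,s}$ by
\[
Y(1)=sx^{(k)},\qquad Y(0)=-sx^{(k)}B .
\]
For every $(k,s)$, the pooled outcome is independent of $x$ and takes the values $-1,0,1$ with probabilities $p,q-p,p$. The best adjustment is $f_{k,s}(x)=sx^{(k)}(q-p)/q$.
\end{example}

\begin{example}\label{ex:unif}
Let $W$ be uniform on $(0,1)$ and independent of $x$. Put
\[
Y(1)=sx^{(1)}(q-p+2pW),\qquad Y(0)=sx^{(1)}(q-p-2qW).
\]
For both signs, the pooled outcome is uniform on $(-1,1)$ and independent of $x$. Here $v_\lin=0$ and $v(0)=a$.
\end{example}

The conditional means are linear in both examples, so misspecification plays no role. An adjustment that helps under one sign hurts under the other.

\begin{corollary}\label{cor:lower}
Let $\hat\tau$ be blind. Then (a) $\Lambda(\hat\tau)\ge\rho$, and (b) the supremum of $r(\hat\tau)/v_\lin$ over the sequences that satisfy Condition \ref{cond} with $v_\lin>0$ is infinite.
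\end{corollary}

\begin{remark}
Zhao and Ding (2021) also required positive residual variances in both arms. This does not change Corollary \ref{cor:lower}. In either example, mix in a small proportion of units with no effect and outcomes following the pooled distribution, and let that proportion tend to zero.
\end{remark}

\subsection{A blind adjustment that attains the bound}

Use $X$ alone to partition the units into $L$ cells. With $x_i'$ denoting the mean of the covariates in the cell of unit $i$, require
\begin{equation}\label{eq:cells}
L=o(N),\qquad N^{-1}\sum_{i=1}^N|x_i-x_i'|^2=o(1).
\end{equation}
Such a partition always exists under Condition \ref{cond}. For example, cover $[-\log N,\log N]^J$ by cubes of side $1/\log N$ and put the remaining units in one cell. For a distribution $F$, define the trimmed mean
\[
M(F)=\frac1{q-p}\int_p^qF^{-1}(u)\,du .
\]
Let $\hat M_i$ be the trimmed mean of the observed outcomes in the cell of unit $i$. Let $\hat\gamma_\bl$ be the slope from the \ols\ fit of
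\[
Y_i+\kappa(Y_i-\hat M_i)\quad\text{on}\quad(1,x_i),
\]
and define $\hat\tau_\bl=D(Y-X\hat\gamma_\bl)$.

\begin{theorem}\label{thm:upper}
For any rule of partitioning that satisfies \eqref{eq:cells} under Condition \ref{cond}, we have $\Lambda(\hat\tau_\bl)=\rho$. Consequently, for every fixed $J\ge1$,
\[
\min_{\hat\tau\ \mathrm{blind}}\Lambda(\hat\tau)=1+\frac{(1-2p)^2}{p(1-2p^2)} .
\]
\end{theorem}

To see why the adjustment works, view the smaller arm as a contamination of the larger one. The trimmed mean stays near the mean of the larger arm, by an argument familiar from Horowitz and Manski (1995). However, $\gamma_\lin$ gives most of its weight to the smaller arm. We should therefore move from the pooled mean \emph{away} from the trimmed mean, in the direction opposite to robust regression.

Compare Theorem \ref{thm:upper} with Proposition \ref{prop:ols}. The ratio of the two excess prices satisfies
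\[
\frac{2+\sqrt2}{4}\le\frac{\rho-1}{a}=\frac{1-p}{1-2p^2}<1,
\]
with equality on the left at $p=1-1/\sqrt2$. Thus \ols\ residuals are never minimax with unequal arms, yet no blind algorithm removes more than $14.7\%$ of their worst-case excess. Table \ref{tb} gives numerical values.

\subsection{Implications for the randomization test}

Given blind pseudo outcomes $e$, the studentized \frt\ compares $|D(e)|/\tse(e)$ with its values over all permutations of $Z$, keeping $e$ fixed. Zhao and Ding (2021) ranked such tests by the limits of their standard errors. The same constant $\rho$ governs this criterion for pseudo outcomes that are residuals.

\begin{theorem}\label{thm:test}
(a) The studentized \frt\ with $e=Y-X\hat\gamma_\bl$ is finite-sample exact under the strong null hypothesis. Under Condition \ref{cond} and \eqref{eq:cells}, it is asymptotically valid for the weak null hypothesis, and $\limsup_N E\{N\tse^2(e)\}\le\rho V_\lin$.

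(b) Let $\hat f$ be any function of the covariates chosen from $(Y,X)$ and a random seed. There exists a sequence that satisfies Condition \ref{cond} and the weak null hypothesis along which $\limsup_N E\{N\tse^2(Y-\hat f)\}\ge\rho V_\lin$.
\end{theorem}

\section{Extensions}

\subsection{Blind adjustment that does no harm}

An analyst may be content with less than Lin's efficiency, provided that adjustment never hurts. Call $\hat\tau$ \emph{harmless} if $r(\hat\tau)\le v(0)$ along every sequence that satisfies Condition \ref{cond}.

We evaluate harmless estimators in the favorable case of \emph{vanishing effects}, meaning $N^{-1}\sum_i\tau_i^2\to0$. Let $R^2$ be the limiting squared multiple correlation of $Y(0)$ with $x$. In this case, both Lin's estimator and $\hat\tau_\ros$ reduce the asymptotic variance $v(0)$ by the fraction $R^2$. Define $\lambda(0)=0$ and, for $0<R^2\le1$,
\[
\lambda=\lambda(R^2)=\min\left[1,\ 2\left\{1-\sqrt{a(1-R^2)/R^2}\right\}_+\right].
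\]
Let $\hat R^2$ be the coefficient of determination from the \ols\ fit of $Y_i$ on $(1,x_i)$, set to zero if the outcomes are constant.

\begin{theorem}\label{thm:harm}
(a) The blind estimator $\hat\tau=D\{Y-\lambda(\hat R^2)X\hat\gamma_\ros\}$ is harmless. Under Condition \ref{cond} with vanishing effects, it has $r(\hat\tau)/v(0)=1-\lambda(2-\lambda)R^2$.

(b) Let $\hat\tau$ be any harmless blind estimator, and fix $R^2\in(0,1)$. The supremum of $r(\hat\tau)/v(0)$ over the sequences that satisfy Condition \ref{cond} with vanishing effects and this $R^2$ is at least $1-\lambda(2-\lambda)R^2$.
\end{theorem}

Theorem \ref{thm:harm} gives two sharp thresholds. A harmless blind estimator can guarantee some gain if and only if $R^2>a/(1+a)$. It can guarantee the full gain if and only if $R^2\ge4a/(1+4a)$. Both guarantees are over all outcome distributions with the given $R^2$.

\begin{table}[t]
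\centering
\caption{Prices, and thresholds on $R^2$ for harmless blind adjustment.}\label{tb}
\begin{tabular}{|c|cc|cc|}\hline
allocation & price of \ols\ residuals & smallest price & some gain & full gain\\
$p:q$ & $1+a$ & $\rho$ & $a/(1+a)$ & $4a/(1+4a)$\\\hline
$2:3$ & 1.17 & 1.15 & 0.14 & 0.40\\
$1:2$ & 1.50 & 1.43 & 0.33 & 0.67\\
$1:3$ & 2.33 & 2.14 & 0.57 & 0.84\\
$1:4$ & 3.25 & 2.96 & 0.69 & 0.90\\
$1:9$ & 8.11 & 7.53 & 0.88 & 0.97\\\hline
\end{tabular}
\end{table}

\subsection{Blind scores followed by recalibration}

A compromise between the two strategies is to learn a few scores blindly and then refit Lin's regression on them in each permutation. This is the linear recalibration of Wang and Chan (2026) with blindly learned features; see also Cohen and Fogarty (2024).

Formally, a \emph{$K$-score estimator} uses $(Y,X)$ and a random seed to choose a function $f$ and a linear space $H$ of functions of the covariates. Functions that differ by a constant on the units are identified, and $\dim H\le K$. The functions need not be linear. The estimator is Lin's estimator with $Y_i-f(x_i)$ as the outcome and a basis of $H$ as the covariates. To control the mean squared error, we use $D(Y-f)$ instead whenever the covariance matrix of the basis in either arm fails to dominate half of its covariance matrix over all units.

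\begin{theorem}\label{thm:scores}
For $0\le K\le J$, the minimum of $\Lambda(\hat\tau)$ over the $K$-score estimators is
\[
1+(\rho-1)(1-K/J).
\]
It is attained by $f(x)=x^\T\hat\gamma_\bl$ together with a uniformly random $K$-dimensional subspace of the standardized covariates.
\end{theorem}

The single score $x^\T\gamma_\lin$ would give Lin's efficiency if it could be learned. Without the labels, no method of choosing scores has a better worst case than a random projection. With many covariates, a few scores leave nearly all of the price in place.

\section{Discussion}

Our results support the recommendation of Zhao and Ding (2021) against a much larger class of competitors than they considered. With unequal arms, the labels must enter the adjustment if it is to match Lin's estimator for all populations. When the adjustment has to be fixed before unblinding, Theorem \ref{thm:upper} gives the best protection relative to Lin's estimator, and Theorem \ref{thm:harm} gives the best guaranteed gain without harm.

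These are worst-case statements. They do not say that $\hat\tau_\bl$ improves on $\hat\tau_\ros$ in every population, and $\hat\tau_\ros$ already matches Lin's estimator when $\gamma_1=\gamma_0$. We bounded mean squared errors and standard errors, and did not derive a power envelope. The bounds also do not cover procedures that reveal the labels of a training sample. Designs that balance the covariates reduce the cost of a wrong slope, and their exact prices remain to be determined.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Chen, J., Roth, J., and Spiess, J. (2026). Testing monotonicity in a finite population. arXiv:2512.25032.
\item Cohen, P. L. and Fogarty, C. B. (2024). No-harm calibration for generalized Oaxaca--Blinder estimators. \emph{Biometrika}, 111, 331--338.
\item Fisher, R. A. (1935). \emph{The Design of Experiments}. Oliver and Boyd.
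\item Freedman, D. A. (2008). On regression adjustments to experimental data. \emph{Advances in Applied Mathematics}, 40, 180--193.
\item Gail, M. H., Tan, W. Y., and Piantadosi, S. (1988). Tests for no treatment effect in randomized clinical trials. \emph{Biometrika}, 75, 57--64.
\item H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. \emph{Proceedings of the Sixth Berkeley Symposium}, 1, 175--194.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.
\item Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica}, 63, 281--302.
\item Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{Journal of the American Statistical Association}, 112, 1759--1769.
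\item Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. \emph{Annals of Applied Statistics}, 7, 295--318.
\item Negi, A. and Wooldridge, J. M. (2021). Revisiting regression adjustment in experiments with heterogeneous treatment effects. \emph{Econometric Reviews}, 40, 504--534.
\item Raz, J. (1990). Testing for no effect when estimating a smooth function by nonparametric regression: A randomization approach. \emph{Journal of the American Statistical Association}, 85, 132--138.
\item Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. \emph{Statistical Science}, 17, 286--327.
\item Tsiatis, A. A., Davidian, M., Zhang, M., and Lu, X. (2008). Covariate adjustment for two-sample treatment comparisons in randomized clinical trials: A principled yet flexible approach. \emph{Statistics in Medicine}, 27, 4658--4677.
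\item Tukey, J. W. (1993). Tightening the clinical trial. \emph{Controlled Clinical Trials}, 14, 266--285.
\item Wang, R. and Chan, K. C. G. (2026). Randomization inference with general prediction models. arXiv:2612.20424.
\item Zhao, A. and Ding, P. (2021). Covariate-adjusted Fisher randomization tests for the average treatment effect. \emph{Journal of Econometrics}, 225, 278--294.
\item Zheng, F. and Zhang, Y. (2026). Fit CATE once: Model-assisted randomization tests without sample splitting. arXiv:2605.09116.
\end{list}}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\bf\Large Supplementary Material\end{center}

Section \ref{s:basic} collects facts about complete randomization and trimmed means. Section \ref{s:pad} constructs the random populations used in the lower bounds. Section \ref{s:main} proves the results on blind estimators and tests, and Section \ref{s:ext} proves the extensions.

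\section{Notation and basic lemmas}\label{s:basic}

Let $p_N=N_1/N$, $q_N=1-p_N$, and $t_i=q_NY_i(1)+p_NY_i(0)$. Since $Y_i(1)-t_i=p_N\tau_i$ and $Y_i(0)-t_i=-q_N\tau_i$, every vector $f$ satisfies
\begin{equation}\label{s:id}
D(Y-f)-\tau=D(t-f).
\end{equation}
For a fixed vector $u$ with mean $\bar u$, we have $ED(u)=0$ and
\begin{equation}\label{s:mom}
N\,ED(u)^2=\frac{\sum_i(u_i-\bar u)^2}{(N-1)p_Nq_N},\qquad N^2ED(u)^4\le CN^{-1}\sum_iu_i^4 .
\end{equation}
The inequality follows from Theorem 4 of Hoeffding (1963): a continuous convex function of a sample sum has no larger mean under sampling without replacement than with replacement. We also use the finite-population central limit theorem: $D(u)$ divided by its standard deviation is asymptotically standard normal if $\max_i(u_i-\bar u)^2/\sum_i(u_i-\bar u)^2\to0$ (Li and Ding, 2017).

Under Condition \ref{cond}, Chebyshev's inequality shows that the means and covariances of $(x_i,Y_i)$ in arm $z$ converge in probability to those of $\{x,Y(z)\}$. In particular, $\hat\gamma_\ros=\gamma_\ros+o_P(1)$. Also, $\hat\gamma_\ros$ is bounded by a constant for large $N$, because $N^{-1}\sum_iY_i^2\le C$ for every assignment.

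\begin{lemma}\label{lem:plug}
Assume Condition \ref{cond}. Let $\hat\beta$ and $\beta_N$ be bounded by a constant, with $\beta_N$ independent of $Z$ and $\hat\beta-\beta_N=o_P(1)$. Then
\[
N\,E\{D(Y-X\hat\beta)-\tau\}^2=E\,v(\beta_N)+o(1).
\]
Moreover, $N\tse^2(Y-X\hat\beta)$ is bounded by a constant and equals $V(\beta_N)+o_P(1)$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality and \eqref{s:mom},
\[
N\,E[D\{X(\hat\beta-\beta_N)\}^2]\le C(E|\hat\beta-\beta_N|^4)^{1/2}=o(1).
\]
The first claim follows by applying \eqref{s:id} and \eqref{s:mom} conditionally on $\beta_N$. The second follows from the boundedness and convergence of the within-arm covariances.
\end{proof}

\begin{lemma}\label{lem:trim}
Let $F=pF_1+qF_0$, where $F_0$ has mean $\mu_0$ and variance $\sigma_0^2$. Then
\[
|M(F)-\mu_0|\le\sigma_0\{p/(q-p)\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Since $F\ge qF_0$, we have $F^{-1}(u)\le F_0^{-1}(u/q)$ for $0<u<q$. With $W$ uniform on $(0,1)$, this gives
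\[
M(F)-\mu_0\le\frac q{q-p}\cov\{F_0^{-1}(W),1(W>p/q)\}\le\frac{q\sigma_0}{q-p}\left(\frac pq\cdot\frac{q-p}q\right)^{1/2}.
\]
Reflecting the distributions gives the lower bound.
\end{proof}

\section{Random populations with the same blinded data}\label{s:pad}

Fix $Q_1,\ldots,Q_\ell$ with a common finitely supported pooled distribution $P$, and write $v_j=v_{Q_j}$. Let $\mathcal X$ be the support of $x$. Let $\mathcal Y$ be a set of $d+1\ge2$ numbers that contains zero and all possible outcomes. For a function $f$ on $\mathcal X$, let $\|f\|^2=\var_P\{f(x)\}$. Adding a constant changes neither $D(f)$ nor $v_j(f)$, so we take all such functions to have mean zero under $P$. By \eqref{eq:v},
\begin{equation}\label{s:coer}
\|f\|^2\le C\{1+v_j(f)\}.
\end{equation}

Put $m=\lfloor N^{3/4}\rfloor$, $b=N^{5/8}$, $N'=N-|\mathcal X|m$, $p_1=p$, and $p_0=q$. For each $j$, construct a random population, independently of $Z$, in three steps.
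\begin{enumerate}
\item Take $N'$ fixed \emph{core} units, with $N'Q_j(x,y_0,y_1)+O(1)$ units of each type $(x,y_0,y_1)$. Use the same covariates for every $j$. This is possible because the $Q_j$ have the same marginal distribution of $x$.
\item Add $m$ \emph{padding} units for each $x\in\mathcal X$. Independently for each $(x,z)$, draw a distribution $F_{xz}$ uniformly from the simplex of distributions on $\mathcal Y$, and draw the $Y_i(z)$ of these units independently from $F_{xz}$.
\item Relabel the units by a uniformly random permutation.
\end{enumerate}
Every sequence of realizations is uniformly bounded and has empirical distributions converging to $Q_j$. Write $E_j$ for the expectation over the population, the assignment, and the seed. For each $N$, some realization has at least the average mean squared error. Hence
\begin{equation}\label{s:bayes}
r(\hat\tau,Q_j)\ge\limsup_N N\,E_j(\hat\tau-\tau)^2 .
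\end{equation}
Complete randomization is invariant to relabeling, so we may draw $Z$ before step 3 and relabel it with the units. Below, $Z$ refers to the order before relabeling.

Let $U(x,y,z)$ count the units with covariates $x$, observed outcome $y$, and assignment $z$. Let $U$ collect these counts \emph{only for $y\ne0$}. Let $n$ collect the blinded counts of all pairs $(x,y)$. We have $n(x,y)=U(x,y,0)+U(x,y,1)$ for $y\ne0$, and the fixed covariate counts then determine $n(x,0)$. Thus $n$ is a function of $U$. Given $Z$ and steps 1--2, the relabeled data $(Y,X)$ are a uniformly random ordering of a multiset determined by $n$.

Let $C_j(x,y,z)$ be the analogous count among the core units, which is a function of $Z$. Let $m_{xz}$ count the padding units with covariates $x$ and assignment $z$. Define
\[
c_j(x,y,1)=\lfloor pN'Q_j\{x,Y(1)=y\}\rfloor,\qquad c_j(x,y,0)=\lfloor N'P(x,y)\rfloor-c_j(x,y,1).
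\]
Let $G$ be the event that $|C_j(x,y,z)-c_j(x,y,z)|\le b$ and $|m_{xz}-p_zm|\le b$ for all $j,x,y,z$. It depends only on $Z$. Each difference has mean $O(1)$ and variance $O(N)$, so $\pr(G)\to1$. On $G$, the empirical distribution of $(x,Y)$ in arm $z$ converges to that of $\{x,Y(z)\}$ under $Q_j$, uniformly over the assignments and padding outcomes.

Let $\mathcal U$ be the set of integer arrays $u$, indexed like $U$, such that
\[
u(x,y,z)\ge b,\qquad \sum_{y\ne0}u(x,y,z)\le p_zm-(d+1)b\qquad\text{for all indices.}
\]
In the expression $c_j+u$, we restrict $c_j$ to $y\neq0$. Finally, let $t^\circ$ equal $t$ on the core units and zero on the padding units. By \eqref{s:mom},
\begin{equation}\label{s:padsmall}
N\,E_jD(t-t^\circ)^2=O(m/N)=o(1).
\end{equation}

\begin{lemma}\label{lem:pad}
The following hold, with $o(1)$ terms that depend only on the construction.

(a) For $u\in\mathcal U$, the blinded counts that correspond to $U=c_j+u$ do not depend on $j$.

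(b) For every nonnegative function $\psi$,
\[
E_j\psi(Z,U)\ge\frac{1-o(1)}{|\mathcal U|}\sum_{u\in\mathcal U}E\{1_G\,\psi(Z,c_j+u)\}.
\]

(c) For every real number $A$ and every function $f$ on $\mathcal X$,
\[
E\big[1_G\{A+\sqrt ND(t^\circ-f)\}^2\big]\ge\{1-o(1)\}v_j(f)-o(1).
\]
\end{lemma}

\begin{proof}
Part (a) holds because $c_j(x,y,0)+c_j(x,y,1)$ does not depend on $j$.

For (b), condition on $Z$. The observed padding counts are independent across $(x,z)$. A multinomial vector whose probabilities are uniform on the simplex is uniform over its possible values. The counts for $y\ne0$ in group $(x,z)$ are therefore uniform over the $\binom{m_{xz}+d}{d}$ nonnegative integer vectors with sum at most $m_{xz}$. On $G$ and for $u\in\mathcal U$, each block of $c_j+u-C_j$ is such a vector. Hence, on $G$,
\[
\pr_j(U=c_j+u\mid Z)=\prod_{x,z}\binom{m_{xz}+d}{d}^{-1}.
\]
Since $b=o(m)$, both $\prod_{x,z}\binom{m_{xz}+d}{d}$ and $|\mathcal U|$ equal $\{1+o(1)\}\prod_{x,z}\{(p_zm)^d/d!\}$, uniformly on $G$. This proves (b).

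For (c), let $\zeta$ be the vector with entries $1$, $\sqrt ND(t^\circ)$, and $\sqrt ND(1_x)$ for $x\in\mathcal X$, where $1_x$ indicates the units with covariates $x$. The left side is the quadratic form with matrix $E(1_G\zeta\zeta^\T)$ evaluated at $(A,1,-f)$. By \eqref{s:mom}, $\zeta$ has bounded fourth moments, so this matrix equals $E(\zeta\zeta^\T)+o(1)$. Again by \eqref{s:mom}, the latter matrix converges, and its limit gives the value $A^2+v_j(f)$. The left side is thus at least $A^2+v_j(f)-o(1)(A^2+1+\|f\|^2)$. Now use \eqref{s:coer}.
\end{proof}

\section{Proofs of the main results}\label{s:main}

\begin{proof}[Proof of Proposition \ref{prop:ols}]
We have $\gamma_\lin-\gamma_\ros=(q-p)(\gamma_1-\gamma_0)$. Lemma \ref{lem:plug} and \eqref{eq:pyth} give $r(\hat\tau_\ros)=v_\lin+a\|\gamma_1-\gamma_0\|^2$. Further, $\|\gamma_1-\gamma_0\|^2\le S_\tau^2\le V_\lin$, with equality throughout when $Y(1)=x^{(1)}$ and $Y(0)=0$.
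\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
We need only consider distributions with $r(\hat\tau,Q)<\infty$. First take finitely many of them, $Q_1,\ldots,Q_\ell$, and use the construction in Section \ref{s:pad}.

Fix the seed, and let $\bar\tau$ be the average of $\hat\tau$ over the relabelings. By Jensen's inequality, this averaging does not increase the mean squared error under $E_j$. We have $\bar\tau=\bar e_0+D(\bar e)$, where by symmetry $\bar e_0$ depends only on $n$ and $\bar e_i=g_n(x_i,Y_i)$ for some function $g_n$. Put $f_n(x)=-g_n(x,0)$. Then
\[
\bar\tau-D(Y-f_n)=\bar e_0+\sum_x\sum_{y\ne0}\{g_n(x,y)-g_n(x,0)-y\}\left\{\frac{U(x,y,1)}{N_1}-\frac{U(x,y,0)}{N_0}\right\}.
\]
The right side is a function of $U$, which we denote by $A(U)/\sqrt N$. By \eqref{s:id},
\[
\sqrt N(\bar\tau-\tau)=A(U)+\sqrt ND(t^\circ-f_n)+\sqrt ND(t-t^\circ).
\]
Remove the last term using \eqref{s:padsmall} and the inequality $(w+w')^2\ge(1-\epsilon)w^2-w'^2/\epsilon$ with $\epsilon=(m/N)^{1/2}$. By Lemma \ref{lem:pad}(a), $f_n$ equals a function $f_u$ that does not depend on $j$ when $U=c_j+u$. Center $f_u$ under $P$. Parts (b) and (c) of the lemma give
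\[
N\,E_j\{(\hat\tau-\tau)^2\mid\text{seed}\}\ge\frac{1-o(1)}{|\mathcal U|}\sum_{u\in\mathcal U}v_j(f_u)-o(1),
\]
where the $o(1)$ terms do not depend on the seed.

Now average over the seed. By \eqref{s:coer} and \eqref{s:bayes}, the average of $\|f_u\|^2$ over $u$ and the seed is bounded for large $N$. The corresponding average $\bar f_N$ of $f_u$ therefore exists and is bounded. Since $v_j$ is convex,
\[
N\,E_j(\hat\tau-\tau)^2\ge\{1-o(1)\}v_j(\bar f_N)-o(1)\qquad(j=1,\ldots,\ell).
\]
Any limit point $f$ of $\bar f_N$ satisfies $v_j(f)\le r(\hat\tau,Q_j)$ for all $j$.

For each $Q$ with $r(\hat\tau,Q)<\infty$, the centered functions with $v_Q(f)\le r(\hat\tau,Q)$ form a compact set. We have shown that any finite number of these sets intersect. Hence all of them do.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
In both examples, changing $s$ changes the sign of $qY(1)+pY(0)$. The two distributions $Q_+$ and $Q_-$ thus have a common value $v(0)$, and
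\begin{equation}\label{s:avg}
\{v_{Q_+}(f)+v_{Q_-}(f)\}/2=v(0)+\|f\|^2/(pq)\ge v(0).
\end{equation}
When their common pooled distribution has finite support, Theorem \ref{thm:reduction} gives $r(\hat\tau,Q)\ge v(0)$ for at least one of them.

In Example \ref{ex:three}, $qY(1)+pY(0)=sx^{(k)}(q-pB)$. This has conditional mean $f_{k,s}(x)$ and conditional variance $p^3(q-p)/q^2$. Also, $S_\tau^2=E(1+B)^2=1+3p/q$. Therefore
\begin{equation}\label{s:ex}
v_\lin=\frac{p^2(q-p)}{q^3},\qquad V_\lin=\frac{1-2p^2}{q^3},\qquad v(0)-v_\lin=\frac{\|f_{k,s}\|^2}{pq}=\frac{(q-p)^2}{pq^3}=(\rho-1)V_\lin .
\end{equation}
Bounded sequences that converge to $Q_{k,s}$ satisfy Condition \ref{cond}. This proves (a).

For (b), round both potential outcomes in Example \ref{ex:unif} to the nearest multiple of $\eta$. The pooled distribution is now finitely supported and still does not depend on $s$, and \eqref{s:avg} still holds. Before rounding, $qY(1)+pY(0)=sx^{(1)}(q-p)$, and rounding changes this by at most $\eta/2$. Hence $v_\lin\le\eta^2/(4pq)$, while $v(0)\to a$ as $\eta\to0$. For small $\eta$, the rounded $Y(0)$ takes more values than the rounded $Y(1)$ given $x$, so $v_\lin>0$. Thus $v(0)/v_\lin\to\infty$.
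\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Corollary \ref{cor:lower}, it suffices to show that $r(\hat\tau_\bl)\le v_\lin+(\kappa/p)V_\lin$ under Condition \ref{cond}. Standardizing the covariates, with the cells unchanged, affects neither the estimator nor \eqref{eq:cells}. So assume that they have mean zero and $N^{-1}\sum_ix_ix_i^\T=I_J$. Write $\langle x,u\rangle=N^{-1}\sum_ix_iu_i$. For vectors $u$ with bounded mean squares, \eqref{eq:cells} gives $\langle x,u\rangle=\langle x',u\rangle+o(1)$.

Let cell $k$ have $N_{[k]}$ units, and let $F_{[k]z}$ be the empirical distribution of their $Y_i(z)$. Put $F_{[k]}=pF_{[k]1}+qF_{[k]0}$. Let $\mu_z$ and $M^\circ$ be the vectors that equal the mean of $F_{[k]z}$ and $M(F_{[k]})$, respectively, on cell $k$. Define
\[
\mu=p\mu_1+q\mu_0,\qquad\theta=\mu_1-\mu_0,\qquad\beta_N=\langle x',\mu+\kappa(\mu-M^\circ)\rangle .
\]
Jensen's inequality gives $M(F)^2\le(q-p)^{-1}\int y^2\,dF(y)$. Hence $\hat M$ and $M^\circ$ have bounded mean squares, and $\hat\gamma_\bl$ and $\beta_N$ are bounded.

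First, we show that $\hat\gamma_\bl-\beta_N=o_P(1)$. Chebyshev's inequality gives $\langle x',Y-\mu\rangle=o_P(1)$, so it remains to bound $\langle x',\hat M-M^\circ\rangle$. Let $\hat F_{[k]}$ be the empirical distribution of the observed outcomes in cell $k$, and let $\omega_k$ be the cell average of $Y_i(0)^4+Y_i(1)^4$. Only units with $1\{Y_i(0)\le y\}\ne1\{Y_i(1)\le y\}$ contribute to $\hat F_{[k]}(y)-F_{[k]}(y)$. Their proportion in the cell is at most $\min(1,\omega_k/y^4)$. By \eqref{s:mom} and $|p_N-p|\le1/N$,
\[
E\{\hat F_{[k]}(y)-F_{[k]}(y)\}^2\le CN_{[k]}^{-1}\min(1,\omega_k/y^4).
\]
The $L^1$ distance between two quantile functions equals that between their distribution functions. Therefore
\[
E|M(\hat F_{[k]})-M(F_{[k]})|\le\frac1{q-p}\int E|\hat F_{[k]}(y)-F_{[k]}(y)|\,dy\le C\omega_k^{1/4}N_{[k]}^{-1/2}.
\]
H\"older's inequality with exponents $4,4,2$ now gives
\[
E|\langle x',\hat M-M^\circ\rangle|\le C\Big(N^{-1}\sum_i|x_i'|^4\Big)^{1/4}\Big(N^{-1}\sum_kN_{[k]}\omega_k\Big)^{1/4}(L/N)^{1/2}=o(1).
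\]

Second, we bound $\beta_N-\gamma_\lin$. In the rest of this proof, $\var$ and $\sd$ refer to the $N$ units, with divisor $N$. We have $\gamma_\lin=\langle x',\mu+(q-p)\theta\rangle+o(1)$. Hence $\beta_N-\gamma_\lin=\langle x',g\rangle+o(1)$, where
\[
g=\kappa(\mu-M^\circ)-(q-p)\theta=\kappa\Big(\mu_0-M^\circ-\frac{q}{q-p}\,\theta\Big).
\]
The last equality uses $\mu=\mu_0+p\theta$ and $1-2p^2=q+p(q-p)$. Since $g$ is constant on cells, $|\langle x',g\rangle|=|\langle x,g\rangle|\le\sd(g)$. Let $\sigma_0^2=N^{-1}\sum_i\{Y_i(0)-\mu_{0i}\}^2$. Apply Lemma \ref{lem:trim} in each cell and then the Cauchy--Schwarz inequality to obtain
\begin{align}
\var(g)&\le\kappa^2\Big\{\Big(\frac p{q-p}\Big)^{1/2}\sigma_0+\frac q{q-p}\sd(\theta)\Big\}^2\nonumber\\
&\le\kappa^2\Big\{\frac{pq}{q-p}+\frac{q^2}{(q-p)^2}\Big\}\Big\{\frac{\sigma_0^2}q+\var(\theta)\Big\}
=\kappa q\Big\{\frac{\sigma_0^2}q+\var(\theta)\Big\}.\label{s:g}
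\end{align}

Third, we compare the last expression with $V_\lin$. Let $f_i=x_i'^\T\gamma_\lin$, which is constant on cells. By \eqref{eq:cells} and the decomposition of the variances into within-cell and between-cell parts,
\begin{align*}
V_\lin+o(1)&=\frac{\var\{Y(1)-f\}}p+\frac{\var\{Y(0)-f\}}q\\
&\ge\frac{\sigma_0^2}q+\frac{\var(\mu_1-f)}p+\frac{\var(\mu_0-f)}q\ \ge\ \frac{\sigma_0^2}q+\var(\theta).
\end{align*}
The last step uses $(w-w')^2\le w^2/p+w'^2/q$. Together with \eqref{s:g}, this gives
\begin{equation}\label{s:regret}
\|\beta_N-\gamma_\lin\|^2/(pq)\le(\kappa/p)V_\lin+o(1).
\end{equation}
The theorem follows from Lemma \ref{lem:plug} and \eqref{eq:pyth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
(a) Under the strong null hypothesis, $e$ does not depend on $Z$, which gives exactness. The bound on the standard error follows from Lemma \ref{lem:plug} and \eqref{s:regret}.

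For validity when $\tau=0$, it suffices to consider subsequences along which $\beta_N$ has a limit $\beta$. The central limit theorem, or Chebyshev's inequality if $v(\beta)=0$, shows that $D(e)/\tse(e)$ converges to a centered normal distribution with variance $v(\beta)/V(\beta)\le1$. The vector $e$ has bounded fourth moments. Since $V(\beta)\ge V_\lin>0$, its variance is bounded away from zero with probability tending to one. For any fixed sequence of vectors with these two properties, the central limit theorem and Chebyshev's inequality for the within-arm variances show that the permuted statistic is asymptotically standard normal. The critical value therefore converges in probability to the normal one, which proves validity.

(b) Use the construction in Section \ref{s:pad} for $Q_{1,1}$ and $Q_{1,-1}$ from Example \ref{ex:three}, with two changes. Form the core from pairs of units with opposite covariates and the same $B$, giving any leftover unit zero outcomes. For the padding units, draw $Y_i(0)$ as before and set $Y_i(1)=Y_i(0)$. Then $\tau=0$ in every realization.

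For each $x$, the blinded padding counts for $y\ne0$ are now independent of $Z$ and uniform over the nonnegative integer vectors with sum at most $m$. On $G$, the blinded core counts are within $2b$ of a center that does not depend on $s$. A shift of size $O(b)$ changes this uniform distribution by $O(b/m)$ in total variation. Hence the distributions of $n$ under the two signs are $o(1)$ apart in total variation, and so are those of $\hat f$.

Let $V_s$ be \eqref{eq:V} under $Q_{1,s}$. On $G$, the convergence of the within-arm distributions and \eqref{s:coer} give
\[
N\tse^2(Y-\hat f)\ge V_s(\hat f)-o(1)(1+\|\hat f\|^2)\ge\{1-o(1)\}V_s(\hat f)-o(1).
\]
It follows that $E_s\{N\tse^2(Y-\hat f)\}\ge E_s\min\{V_s(\hat f),2\rho V_\lin\}-o(1)$. By \eqref{s:avg} and \eqref{s:ex}, the average over $s$ of $\min\{V_s(f),2\rho V_\lin\}$ is at least $\rho V_\lin$ for every $f$. These functions are bounded, so the total variation bound shows that the average over $s$ of $E_s\{N\tse^2(Y-\hat f)\}$ is at least $\rho V_\lin-o(1)$. Choose a sign with limit superior at least $\rho V_\lin$, and then, for each $N$, a realization that attains at least the average.
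\end{proof}

\section{Proofs of the extensions}\label{s:ext}

\begin{proof}[Proof of Theorem \ref{thm:harm}]
(a) Let $\sigma^2$ be the probability limit of the residual variance in the \ols\ fit of $Y_i$ on $(1,x_i)$. The limiting total variance $\sigma^2+\|\gamma_\ros\|^2$ is at least $p\var\{Y(1)\}+q\var\{Y(0)\}$, which is positive because $V_\lin>0$. Hence
\[
\sigma^2\ge p\|\gamma_1\|^2+q\|\gamma_0\|^2-\|\gamma_\ros\|^2=pq\|\gamma_1-\gamma_0\|^2,
\]
so $\|\gamma_\lin-\gamma_\ros\|\le a^{1/2}\sigma$. The function $\lambda$ is continuous on $[0,1]$. Thus $\lambda(\hat R^2)$ has a constant probability limit $\lambda$, which satisfies $\lambda\|\gamma_\ros\|\le2(\|\gamma_\ros\|-a^{1/2}\sigma)_+$. Lemma \ref{lem:plug} gives $r(\hat\tau)=v(\lambda\gamma_\ros)$, and
\begin{align*}
pq\{v(\lambda\gamma_\ros)-v(0)\}&=\lambda^2\|\gamma_\ros\|^2-2\lambda\cov(x^\T\gamma_\ros,x^\T\gamma_\lin)\\
&\le\lambda\|\gamma_\ros\|\big\{\lambda\|\gamma_\ros\|-2(\|\gamma_\ros\|-a^{1/2}\sigma)\big\}\le0 .
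\end{align*}
With vanishing effects, $\gamma_\lin=\gamma_\ros$, $\hat R^2=R^2+o_P(1)$, and $\|\gamma_\ros\|^2=R^2pq\,v(0)$. The first line then gives the stated ratio.

(b) Let $x$ be uniform on $\{-1,1\}^J$, let $R>0$ be the square root of $R^2$, and put $w=\{(1-R^2)/(pq)\}^{1/2}$. Define $Q'$ by
\[
Y(1)=(R-qw)x^{(1)},\qquad Y(0)=(R+pw)x^{(1)}.
\]
Under its pooled distribution, $Y$ has conditional mean $Rx^{(1)}$ and conditional variance $1-R^2$. Let $Q$ have the same pooled distribution and $Y(1)=Y(0)$. Bounded sequences that converge to either distribution satisfy Condition \ref{cond}. Those that converge to $Q$ have vanishing effects and the given $R^2$.

Take $f$ from Theorem \ref{thm:reduction}. Under $Q'$, we have $qY(1)+pY(0)=\gamma'x^{(1)}$ with $\gamma'=R-\{a(1-R^2)\}^{1/2}$. Harmlessness gives $v_{Q'}(f)\le v_{Q'}(0)$, that is, $\|f-\gamma'x^{(1)}\|\le|\gamma'|$. Hence $\cov\{f(x),x^{(1)}\}\le2\gamma'_+$, and
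\[
\frac{r(\hat\tau,Q)}{v_Q(0)}\ge1-R^2+\|f-Rx^{(1)}\|^2\ge1-R^2+(R-2\gamma'_+)_+^2=1-R^2+(1-\lambda)^2R^2 .
\]
The right side equals $1-\lambda(2-\lambda)R^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scores}]
Let $\hat h_z\in H$ be the \ols\ fit of $Y-f$ in arm $z$, with an intercept. By the algebraic identity in Proposition 1 of Zhao and Ding (2021), Lin's estimator based on $H$ equals
\[
D(Y-f-q_N\hat h_1-p_N\hat h_0).
\]

For the upper bound, standardize the covariates and let $\Pi$ be the projection onto the random subspace. It is independent of $Z$, and $E\Pi=(K/J)I_J$. The within-arm covariance matrices of $x$ converge in probability to $I_J$, so the fallback $D(Y-f)$ is used with probability tending to zero. The coefficient vector of $\hat h_z$ is $\Pi(\gamma_z-\beta_N)+o_P(1)$, and it is bounded by a constant whenever the fallback is not used. The total coefficient is therefore bounded and equals $\beta_N+\Pi(\gamma_\lin-\beta_N)+o_P(1)$. By Lemma \ref{lem:plug}, \eqref{eq:pyth}, and \eqref{s:regret},
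\[
r(\hat\tau)=v_\lin+\limsup_N\frac{E\|(I_J-\Pi)(\beta_N-\gamma_\lin)\|^2}{pq}\le v_\lin+(1-K/J)(\rho-1)V_\lin .
\]

For the lower bound, apply Section \ref{s:pad} to the $2J$ distributions in Example \ref{ex:three}, indexed by $j=(k,s)$. Let $\Pi_H$ be the orthogonal projection onto $H$ among the centered functions on $\mathcal X$. On $G$ and for large $N$, the fallback is not used for any $H$. Subtracting $\Pi_Hf$ from $f$ then leaves the estimator unchanged, so assume that $f$ is orthogonal to $H$. An orthonormal basis of $H$ has within-arm covariance matrices $I+o(1)$ on $G$, uniformly over $H$. Therefore
\[
\|f+q_N\hat h_1+p_N\hat h_0-g_j\|\le o(1)(1+\|f\|),\qquad g_j=f+\Pi_Hf_{k,s},
\]
uniformly on $G$ and over $(f,H)$. Note that $\|f\|\le\|g_j\|$. With $\zeta$ as in the proof of Lemma \ref{lem:pad}, we obtain on $G$
\[
\big|\sqrt N(\hat\tau-\tau)-\sqrt ND(t-t^\circ)-\sqrt ND(t^\circ-g_j)\big|\le o(1)(1+\|g_j\|)|\zeta| .
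\]

Given $Z$ and steps 1--2 of the construction, the distribution of $(f,H)$ depends only on $n$. Let $E^*$ denote the expectation that draws $u$ uniformly from $\mathcal U$ and then draws $(f,H)$ given the corresponding blinded counts. By Lemma \ref{lem:pad}(a), $E^*$ does not depend on $j$. Remove $D(t-t^\circ)$ as in the proof of Theorem \ref{thm:reduction}, and apply Lemma \ref{lem:pad}(b). In the resulting lower bound, $(f,H)$ is independent of $Z$. Given $(f,H)$, the remainder above has mean square at most $o(1)\{1+v_j(g_j)\}$ by \eqref{s:coer}. Lemma \ref{lem:pad}(c) now gives
\begin{equation}\label{s:K}
N\,E_j(\hat\tau-\tau)^2\ge\{1-o(1)\}E^*v_j(g_j)-o(1).
\end{equation}

Finally, $v_j(g_j)=v_\lin+\|f-(I-\Pi_H)f_{k,s}\|^2/(pq)$. The functions $x^{(1)},\ldots,x^{(J)}$ are orthonormal, so $\sum_k\|\Pi_Hx^{(k)}\|^2\le K$. Average first over $s$ and then over $k$, and use \eqref{s:ex}, to get
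\[
\frac1{2J}\sum_jv_j(g_j)\ge v_\lin+(1-K/J)(\rho-1)V_\lin\qquad\text{for every }(f,H).
\]
By \eqref{s:K} and \eqref{s:bayes}, $r(\hat\tau,Q_j)$ is at least this large for some $j$. This matches the upper bound.
\end{proof}

\end{document}
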